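# Minimax exponents for small area prediction limits when the measurement error distribution is known but arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study prediction limits for a small area mean in the Fay-Herriot model with normal random effects and sampling errors. One covariate is observed with additive error and has an unknown density of Sobolev smoothness $s>1/2$. The error distributions are known and have bounded fourth moments, and that of the target area is nondegenerate; nothing else is assumed about them. We give a formula for the minimax accuracy of a conditional prediction limit based on $n$ areas, correct up to a factor $n^{o(1)}$, and an explicit limit that attains it with estimated regression parameters. When the areas share one error distribution the rate is always polynomial, and we find its worst possible exponent. We also settle the question, raised by work of Datta, Delaigle, Hall and Wang, of whether the rate can depend on the observed covariate value. The exponent never does, and the origin plays no special role. Attainability of the exact parametric rate can: for given parameters and equal sampling variances, every closed set of residuals is, for some error distribution, precisely the set where that rate is unattainable.

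**Keywords:** Deconvolution; empirical Bayes; entire function; Fay-Herriot model; minimax rate.

## 1 Introduction

The model of Fay and Herriot (1979) improves a direct estimate $Y$ of a small area mean $T$ by regression on auxiliary variables. These often come from another survey and carry errors of their own (Ybarra and Lohr, 2008). Datta et al. (2018) considered a covariate $X$ of unknown distribution, observed as $W=X+U$, together with exactly observed covariates $Q$. They built prediction intervals by inserting a kernel deconvolution estimator of the density of $X$ into the distribution of $T$ given $(Q,W,Y)=(q,w,y)$.

Their theory, for errors of Laplace type, states that the parametric rate is reached when $w\neq0$, and that only a polynomially slower rate holds when $w=0$. They report finding no explanation for this. In fact the origin cannot be special. Adding a constant to every $X$ and $W$, and adjusting the intercept, changes neither the model, nor their conditions, nor their estimator. (The difficulty appears to be the bound on $R_{64}$ in their Appendix F, where two factors oscillating at the same frequency are integrated over a long interval.)

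This remark does not dispose of the phenomenon. Translation leaves fixed the residual between $w$ and the covariate value implied by $(q,y)$. In a given model, and for given $(q,y)$, moving $w$ moves that residual. So the underlying questions remain. How accurate can a prediction limit be? Can the rate depend on the observed covariate? Is the parametric rate ever available?

We answer these questions for normal random effects and sampling errors, a covariate density in a Sobolev ball, and any known nondegenerate error distribution with four moments. The errors may be discrete, and their characteristic function may vanish, even on half-lines. Theorem 1 gives the minimax rate up to a factor $n^{o(1)}$, by a formula that does not involve $(q,w,y)$. Theorem 2 shows that a common error distribution never produces the logarithmic rates familiar in deconvolution (Fan, 1991), and evaluates the formula in standard cases. Theorem 3 shows that, on a scale finer than powers of $n$, a phenomenon like the one described by Datta et al. does exist. For a suitable error distribution and each $(q,y)$, the parametric rate is attainable at every $w$ but one.

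Rates for linear functionals in deconvolution were obtained by Butucea and Comte (2009) and Pensky (2017), with one measurement per unit and under polynomial or exponential envelopes for the error characteristic function. Density deconvolution with Fourier zeros was studied by Hall and Meister (2007) and Belomestny and Goldenshluger (2021). For Gaussian hierarchies, Kim and Sen (2026) and Ling et al. (2026) obtained polynomial rates for posterior distributions; the normal case of Theorem 2 is of the same kind. Without a normal random effect, posterior quantiles can be estimated only at logarithmic rates (Xie, 2026). We know of no earlier result that determines the exponent for every error distribution, or that describes how the rate can vary with the observation.

Section 2 introduces the model and the estimator, Section 3 states the results, and Section 4 contains the proofs.

## 2 Model and estimators

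### 2.1 Model and data

We observe $(Q_j^{\rm T},W_j,Y_j)$ for $1\le j\le n$, where
$$Y_j=T_j+\epsilon_j,\qquad T_j=\beta_0+\beta_1X_j+\beta_2^{\rm T}Q_j+V_j,\qquad W_j=X_j+U_j. \tag{2.1}$$
All the variables $Q_j,U_j,V_j,X_j,\epsilon_j$ are independent. The $X_j$s have an unknown density $f_X$, the $Q_j$s are identically distributed, $V_j\sim N(0,\sigma^2)$, and $\epsilon_j\sim N(0,\tau_j)$ with $\tau_j$ known. The distribution $P_{U_j}$ of $U_j$ is known and may vary with $j$. The parameter $\theta=(\beta_0,\beta_1,\beta_2^{\rm T},\sigma^2)$ is unknown. The target area is a further independent area following (2.1), written without an index.

Let $g_\rho$ be the $N(0,\rho^2)$ density and $\Phi$ the standard normal distribution function. Write $\phi_X,\phi_U$ for characteristic functions, and $\mu^{\rm ft}(\xi)=\int e^{i\xi u}\mu(du)$ for the Fourier transform of a measure or function.

Put $N_j=(V_j+\epsilon_j)/\beta_1$, which has variance $\rho_j^2=(\sigma^2+\tau_j)/\beta_1^2$. The residual
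$$R_j=W_j-(Y_j-\beta_0-\beta_2^{\rm T}Q_j)/\beta_1=U_j-N_j$$
is independent of $X_j$ but informative about $U_j$. Define
$$G_j(z,\xi)=\int e^{i\xi u}g_{\rho_j}(z-u)\,P_{U_j}(du).$$
Then $R_j$ has density $p_j(r)=G_j(r,0)$, and given $R_j=r$ the error $U_j$ has characteristic function $\phi_j(\xi\,|\,r)=G_j(r,\xi)/p_j(r)$. The information that area $j$ carries about frequency $\xi$ of $f_X$ is measured by
$$m_j(\xi)=E|\phi_j(\xi\,|\,R_j)|^2=\int\frac{|G_j(r,\xi)|^2}{p_j(r)}\,dr. \tag{2.2}$$
By Jensen's inequality, $|\phi_{U_j}|^2\le m_j\le1$.

### 2.2 Prediction intervals

Fix $\alpha\in(0,1)$ and $(q,w,y)$, and let $r=w-(y-\beta_0-\beta_2^{\rm T}q)/\beta_1$ be the residual of the target area. Put
$$\rho^2=\frac{\sigma^2+\tau}{\beta_1^2},\qquad v=\frac{\sigma^2\tau}{\sigma^2+\tau},\qquad b=\frac{\beta_1v^{1/2}}{\sigma^2},\qquad a(t)=\frac{t-y}{v^{1/2}}-br,$$
$$\psi_{a,r}(u)=\{\Phi(a+bu)-\alpha\}\,e^{-(u-r)^2/(2\rho^2)},\qquad \nu_{a,r}(du)=\psi_{a,r}(u)\,P_U(du).$$
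A dot will denote differentiation with respect to $a$.

Given $(Q,W,Y)=(q,w,y)$, the distribution of $U$ is proportional to $f_X(w-u)g_\rho(u-r)P_U(du)$. Given also $U=u$, the probability that $T\le t$ is $\Phi\{a(t)+bu\}$. Hence the conditional distribution function $F$ of $T$ satisfies $F(t)-\alpha=H(t)/J$, where
$$H(t)=\int f_X(w-u)\,\nu_{a(t),r}(du),\qquad J=\int f_X(w-u)\,e^{-(u-r)^2/(2\rho^2)}P_U(du). \tag{2.3}$$
The ideal prediction limit $t_\alpha$ is the zero of $H$.

For a smoothness index $s>1/2$, let
$$\Omega_n(\xi)=(1+\xi^2)^s+\sum_{j=1}^nm_j(\xi),\qquad \hat f_X(x)=\frac1{2\pi}\int\frac{e^{-i\xi x}}{\Omega_n(\xi)}\sum_{j=1}^ne^{i\xi W_j}\,\overline{\phi_j(\xi\,|\,R_j)}\,d\xi. \tag{2.4}$$
This combines the heteroscedastic weighting of Delaigle and Meister (2008) with a ridge in the spirit of Hall and Meister (2007). Here the heteroscedasticity arises from conditioning on the residuals.

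We estimate $\theta$ by the moment estimators in Appendix B of Datta et al. (2018), using $W_j-EU_j$ and the average of the ${\rm var}(U_j)$. Following Le Cam's device (van der Vaart, 1998, Section 5.7), we round each coordinate to a multiple of $n^{-1/2}$, and call the result $\hat\theta$.

Let $\hat H$ be $H$ with $\hat f_X$ in place of $f_X$, and with $\hat\theta$ in place of $\theta$ in both (2.3) and (2.4). Our prediction limit $\hat t_\alpha$ is the smallest minimiser of $|\hat H|$ over a compact interval $\mathcal T$. It is defined arbitrarily if $\hat\theta$ is undefined, $\hat\beta_1=0$ or $\hat\sigma^2=0$. Two such limits give a two-sided interval. Given all the data, the interval $(-\infty,\hat t_\alpha]$ has coverage $F(\hat t_\alpha)$.

## 3 Theoretical properties

### 3.1 Conditions

(C1) $\beta_1\ne0$, $\sigma^2>0$, $\tau>0$ and $0\le\tau_j\le\bar\tau$. The vector $Q$ has four finite moments and a nonsingular covariance matrix.

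(C2) The fourth moments of $U$ and the $U_j$s are uniformly bounded, and $U$ is not almost surely constant.

(C3) $f_X$ lies in the class $\mathcal F=\mathcal F(s,L)$ of continuous densities with
$$\int|\phi_X(\xi)|^2(1+\xi^2)^s\,d\xi\le L,\qquad EX^4\le L,\qquad J\ge1/L,$$
and $\mathcal T$ is a nondegenerate compact interval containing $t_\alpha$ for every $f_X\in\mathcal F$.

The bound on $J$ says that the observed point has density bounded away from zero. Since $s>1/2$, the densities in $\mathcal F$ are uniformly bounded, so the conditional distributions of $U$ are uniformly tight. It follows that $t_\alpha$ is bounded over $\mathcal F$, so any sufficiently large $\mathcal T$ will do. It also follows that $H'$ and $F'$ are bounded, and bounded away from zero on compact sets, uniformly over $\mathcal F$.

The quantities $\theta,q,w,y,\alpha,s,L$ are held fixed. Positive constants $c,C$ may depend on them, but not on $n$ or $f_X$.

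### 3.2 The minimax rate

For a finite measure $\nu$, put $\|\nu\|_n^2=\int|\nu^{\rm ft}|^2/\Omega_n$. Define
$$\delta_n^2=\max_{0\le a\le1}\|\nu_{a,0}\|_n^2=\max_{0\le a\le1}\int\frac{\big|E\big[e^{i\xi U}\{\Phi(a+bU)-\alpha\}e^{-U^2/(2\rho^2)}\big]\big|^2}{(1+\xi^2)^s+\sum_jm_j(\xi)}\,d\xi. \tag{3.1}$$
This does not involve $(q,w,y)$. We also use a version that does:
$$e_n=n^{-1/2}+\max_{t\in\mathcal T}\big(\|\nu_{a(t),r}\|_n+\|\dot\nu_{a(t),r}\|_n\big).$$

**Theorem 1.** *Assume* (C1)–(C3). *Then, for each $(q,w,y)$:*

*(i) Both $\hat t_\alpha-t_\alpha$ and $F(\hat t_\alpha)-\alpha$ are $O_p(e_n)$, uniformly in $f_X\in\mathcal F$.*

*(ii) $e_n=\delta_n\,n^{o(1)}$.*

*(iii) If $L$ is sufficiently large, there is a sequence $\delta_n'=\delta_n\,n^{o(1)}$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde t}\ \sup_{f_X\in\mathcal F}P\big(|\tilde t-t_\alpha|\ge\delta_n'\big)\ge\tfrac12.$$
*The infimum is over all estimators, including those that use $\theta$. The same holds with $F(\tilde t)-\alpha$ in place of $\tilde t-t_\alpha$.*

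Thus no error distribution satisfying (C2) makes one covariate value harder than another by a power of $n$. The reason is that moving $w$ multiplies $\nu_{a,r}$ by an exponential function and shifts $a$. The Gaussian parts of the model make $\Omega_n$ regular enough, and $\nu_{a,r}$ analytic enough, for neither change to alter the exponent.

The estimator uses $s$, and we do not treat adaptation to unknown smoothness. Our lower bound concerns coverage given the data; the error in coverage averaged over the other areas may be smaller.

### 3.3 Values of the exponent

Say that $U$ has *order* $\gamma\in\{0,1,\dots\}$ if:

- $\mu_0=P_U$ and its distributional derivatives $\mu_1,\dots,\mu_\gamma$ are finite signed measures;
- $\mu_\gamma$ has an atom;
- $|\mu_i|([u,u+1])\le C\,P(|U-u|\le C)$ for all $u$ and all $i\le\gamma$.

Any distribution with an atom has order 0. The uniform has order 1, the triangular and Laplace have order 2, and a $k$-fold Laplace convolution has order $2k$.

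**Theorem 2.** *Assume* (C1)–(C3). *In parts (i)–(iii), let every $U_j$ have the distribution of $U$.*

*(i) Whatever that distribution, $e_n=O(n^{-\kappa})$ for every*
$$0<\kappa<\kappa_*=\frac12\min\Big(\frac{\sigma^2}{\sigma^2+\bar\tau},\ 1-\frac1{2s}\Big).$$

*(ii) If $U$ has order $\gamma$, then $e_n\asymp\delta_n\asymp n^{-1/2+1/(4s+4\gamma)}$.*

*(iii) If $|\phi_U(\xi)|\asymp(1+|\xi|)^{c_1}e^{-c_2|\xi|}$ with $c_2>0$, as for logistic errors, then $e_n=O\{(n^{-1}\log n)^{1/2}\}$.*

*(iv) Let $U\sim N(0,\omega^2)$, $U_j\sim N(0,\omega_0^2)$ and $\tau_j=\tau_0$, and put*
$$A=\Big(\frac1{\omega^2}+\frac{\beta_1^2}{\sigma^2}\Big)^{-1},\qquad B=\Big(\frac1{\omega_0^2}+\frac{\beta_1^2}{\sigma^2+\tau_0}\Big)^{-1}.$$
*Then $\delta_n=n^{-\min(A/B,1)/2+o(1)}$. If $A>B$, then $e_n=O(n^{-1/2})$.*

The constant $\kappa_*$ cannot be increased. To see this, take $\gamma=0$ in (ii), or take $\tau_0=\bar\tau$ and let $\omega=\omega_0\to\infty$ in (iv).

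By (ii), Laplace errors have exponent $1/2-1/(4s+8)$ at every $w$. Triangular errors have the same exponent, so the zeros of their characteristic function cost nothing.

The residuals matter for normal errors too. Take $\omega=\omega_0$ and let $\tau_0\to\infty$ in the lower bound. This shows that a method which knows $\theta$, but learns $f_X$ from the $W_j$s alone, has exponent at most $\sigma^2/\{2(\sigma^2+\beta_1^2\omega^2)\}$. Our exponent is larger by the factor $1+\beta_1^2\omega^2/(\sigma^2+\tau_0)$.

### 3.4 Exceptional values of the covariate

The factor $n^{o(1)}$ in Theorem 1(ii) cannot be replaced by a constant. On that finer scale, the exceptional residuals can form any closed set.

**Theorem 3.** *Assume* (C1) *and* (C3)*, let $\tau_j=\tau$ for all $j$, and let $\mathcal E\subset\mathbb R$ be closed. There is a countable normal mixture with finite fourth moment, depending on $\mathcal E$ and $\rho$, with the following property. If $U$ and all the $U_j$s have that distribution, then for each $(q,w,y)$:*

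*(i) If $r\notin\mathcal E$, then $\hat t_\alpha-t_\alpha=O_p(n^{-1/2})$ uniformly in $f_X\in\mathcal F$.*

*(ii) If $r\in\mathcal E$ and $L$ is sufficiently large, then no estimator has this property, even when $\theta$ is known.*

For $\mathcal E=\{0\}$ there is exactly one exceptional value of $w$ for each $(q,y)$. It is the value at which the noisy covariate agrees perfectly with the direct estimate. For $\mathcal E=\emptyset$ the parametric rate holds everywhere. These distributions are constructed for the purpose and are not proposed as realistic models.

## 4 Technical arguments

Throughout, $n$ is large and $\lambda_n$ denotes any quantity of the form $\exp(C\log n/\log\log n)$. Since $s>1/2$,
$$\|\nu\|_n\le C\,|\nu|(\mathbb R). \tag{4.1}$$

### 4.1 Proof of Theorem 1

#### 4.1.1 Proof of part (i)

*Step 1: Known parameters.* Suppose that (2.4) is computed at the true $\theta$. For a finite signed measure $\nu$ we have $\int\hat f_X(w-u)\nu(du)=\sum_jA_j(W_j,R_j)$, where
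$$A_j(x,r')=\frac1{2\pi}\int e^{i\xi(x-w)}\,\overline{\phi_j(\xi\,|\,r')}\,\frac{\nu^{\rm ft}(\xi)}{\Omega_n(\xi)}\,d\xi.$$
Given $R_j$, the density of $W_j$ is at most $\sup f_X\le C$. By Plancherel's identity, the variance of the sum is at most
$$C\sum_j\int m_j|\nu^{\rm ft}|^2\,\Omega_n^{-2}\le C\|\nu\|_n^2.$$
Also $E\{e^{i\xi W_j}\overline{\phi_j(\xi\,|\,R_j)}\}=\phi_X(\xi)m_j(\xi)$. By the Cauchy–Schwarz inequality, the bias of the sum as an estimator of $\int f_X(w-u)\nu(du)$ is therefore at most
$$\int|\phi_X|\,|\nu^{\rm ft}|\,(1+\xi^2)^s\,\Omega_n^{-1}\,d\xi\le L^{1/2}\|\nu\|_n.$$
Fix $t_0\in\mathcal T$, and apply these bounds to both terms on the right of
$$\sup_{\mathcal T}|\hat H-H|\le|\hat H(t_0)-H(t_0)|+\int_{\mathcal T}|\hat H'-H'|.$$
This gives $E\sup_{\mathcal T}|\hat H-H|\le Ce_n$. Of the conditions defining $\mathcal F$, only the Sobolev bound was used.

*Step 2: Nearby parameters.* Let $|\theta'-\theta|\le Kn^{-1/2}$. We show that $e_n(\theta')\le C_Ke_n(\theta)$.

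On $L^2(P_{U_j})$, the map $f\mapsto\langle e^{i\xi\,\cdot}f,f\rangle/\|f\|$ is Lipschitz with constant 3. At $f=g_{\rho_j}(r-\cdot)^{1/2}$ it equals $G_j(r,\xi)/p_j(r)^{1/2}$. Hence, by (2.2),
$$|m_j(\xi;\theta)^{1/2}-m_j(\xi;\theta')^{1/2}|\le3\,\|g_{\rho_j}^{1/2}-g_{\rho_j'}^{1/2}\|_2\le C_Kn^{-1/2}.$$
Squaring and summing over $j$ gives $\Omega_n(\xi;\theta)\le C_K\Omega_n(\xi;\theta')$.

When $\theta$ is replaced by $\theta'$, the functions $\psi_{a(t),r}$ and $\dot\psi_{a(t),r}$ change by at most $C_Kn^{-1/2}$, uniformly in $u$ and in $t\in\mathcal T$. With (4.1), this proves the claim. It also shows that $H$ changes by at most $C_Kn^{-1/2}$ on $\mathcal T$.

*Step 3: Completion.* Let $\mathcal B(\theta')$ be the event that $\hat H$, computed at $\theta'$, differs somewhere on $\mathcal T$ from the true $H$ by more than $Me_n$. By Steps 1 and 2, $P_{\theta'}\{\mathcal B(\theta')\}\le C_K/M$.

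Condition on the $X_j$s, $U_j$s and $Q_j$s, so that the $Y_j$s are normal. This shows that the Kullback–Leibler divergence ${\rm KL}(P_\theta,P_{\theta'})$ between the distributions of the data is at most $Cn|\theta-\theta'|^2\le C_K$. The standard inequality
$$P(\mathcal B)\log\{1/P'(\mathcal B)\}\le{\rm KL}(P,P')+\log2$$
then gives $P_\theta\{\mathcal B(\theta')\}\to0$ as $M\to\infty$, uniformly in $n$, $\theta'$ and $f_X$.

On $\mathcal F$, fourth moments are bounded, and ${\rm var}(X)$ is bounded below because $f_X$ is bounded. So Chebyshev's inequality gives $\hat\theta-\theta=O_p(n^{-1/2})$ uniformly. The number of grid points within $Kn^{-1/2}$ of $\theta$ is bounded in $n$. A union bound therefore gives $\sup_{\mathcal T}|\hat H-H|=O_p(e_n)$ uniformly. Finally,
$$c\,|\hat t_\alpha-t_\alpha|\le|H(\hat t_\alpha)|\le2\sup_{\mathcal T}|\hat H-H|,$$
and $F-\alpha=H/J$. ∎

#### 4.1.2 Proof of part (ii)

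The first lemma uses a polynomial approximation that is familiar for Gaussian mixtures; see, for example, Kang et al. (2026).

**Lemma 1.** *Let $f$ be an entire function with values in a Hilbert space, with $\|f(z)\|\le Be^{B|z|^2}$. For constants $A,K>0$ and a nondegenerate compact interval $I$,*
$$\sup_{|z|\le K}\|f(z)\|^2\le\lambda_n\Big(\int_I\|f\|^2+n^{-A}\Big),$$
*where the constant in $\lambda_n$ depends only on $A,B,K$ and $I$.*

*Proof.* We may assume that $I\subset[-K,K]$. Cauchy's inequality with radius $k^{1/2}$ bounds the $k$th Taylor coefficient by $Be^{Bk}k^{-k/2}$. So the Taylor polynomial $P$ of some degree $d\le C\log n/\log\log n$ is within $n^{-A}$ of $f$ on $|z|\le K$.

Expand $P$ in the orthonormal Legendre polynomials of $I$, the $k$th of which is at most $C^{k+1}$ in modulus on that disc. This gives $\sup_{|z|\le K}\|P(z)\|^2\le C^{d+1}\int_I\|P\|^2$, and the lemma follows. ∎

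**Lemma 2.** *For all real $\xi$ and $\eta$, $\ \Omega_n(\xi+\eta)\le\lambda_n^{1+|\eta|}\,\Omega_n(\xi)$.*

*Proof.* By iteration it is enough to show that $m_j(\xi+\eta)\le\lambda_n\{m_j(\xi)+n^{-2}\}$ for $|\eta|\le1$, uniformly in $j$. We drop the index on $G_j$ and $p_j$. The $\rho_j$s are bounded away from zero and infinity, so $G(\cdot,\xi)$ is entire and $|G(z,\xi)|\le Ce^{C(\Im z)^2}$. Completing the square gives
$$G(r+i\rho_j^2\eta,\xi)=e^{-i\eta r+\rho_j^2\eta^2/2}\,G(r,\xi+\eta).$$
Apply Lemma 1 to $G(l+\cdot,\xi)$. For every interval $I=[l,l+1]$, this yields
$$\sup_{r\in I}|G(r,\xi+\eta)|^2\le\lambda_n\Big\{\int_I|G(r,\xi)|^2\,dr+n^{-8}\Big\}.$$

Split the integral defining $p(r')$ at $|r-u|=C(\log n)^{1/2}$. For $r,r'\in I$ this gives
$$p(r')\le e^{C(\log n)^{1/2}}p(r)+\tfrac12n^{-3}.$$
If $\sup_Ip\ge n^{-3}$, it follows that $\sup_Ip\le\lambda_n\inf_Ip$, and so
$$\int_I\frac{|G(r,\xi+\eta)|^2}{p(r)}\,dr\le\lambda_n\Big\{\int_I\frac{|G(r,\xi)|^2}{p(r)}\,dr+n^{-5}\Big\}.$$
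Sum this over the integers $|l|\le n$ for which $\sup_Ip\ge n^{-3}$. Since $|G|\le p$, the rest of the line contributes at most $(2n+1)n^{-3}+P(|R_j|\ge n)\le Cn^{-2}$. ∎

We next record two tools. Suppose that a positive weight satisfies $\Omega(\xi+\eta)\le\Gamma(\eta)\Omega(\xi)$ with $\Gamma$ even. By Minkowski's inequality, for either of the norms $(\int|\nu^{\rm ft}|^2\Omega^{\pm1})^{1/2}$, multiplication by a function $f$ has operator norm at most
$$\int|f^{\rm ft}(\eta)|\,\Gamma(\eta)^{1/2}\,d\eta. \tag{4.2}$$
The cutoff $\chi=1_{[-\Lambda,\Lambda]}*g_S$ takes values in $[0,1]$ and satisfies
$$\begin{gathered}1-\chi(u)\le2e^{-\Lambda^2/(8S^2)}\quad(|u|\le\Lambda/2),\qquad \chi(u)\le e^{-u^2/(8S^2)}\quad(|u|\ge2\Lambda),\\ |(e^{xu}\chi)^{\rm ft}(\eta)|\le2\Lambda\exp\{|x|\Lambda+S^2(x^2-\eta^2)/2\}\quad(x\in\mathbb R).\end{gathered}\tag{4.3}$$

**Lemma 3.** *For each $K>0$, each real $r$ and each nondegenerate compact interval $\mathcal A$,*
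$$n^{-1/2}+\sup_{|a|,|r'|\le K}\big(\|\nu_{a,r'}\|_n+\|\dot\nu_{a,r'}\|_n\big)\le n^{o(1)}\max_{a\in\mathcal A}\|\nu_{a,r}\|_n.$$

*Proof.* Since $\nu_{a,r}(\mathbb R)$ is strictly increasing in $a$, it is nonzero for some $a\in\mathcal A$. Also $\Omega_n\le2^s+n$ on $[-1,1]$. So the maximum on the right is at least $cn^{-1/2}$.

Put $x=(r'-r)/\rho^2$. Then $\nu_{a,r'}$ is a bounded multiple of $e^{xu}\nu_{a,r}$. Fix $\varepsilon>0$, and take $S=\varepsilon(\log n)^{1/2}$ and $\Lambda=4\varepsilon\log n$. By (4.1) and (4.3), $\|(1-\chi)\nu_{a,r'}\|_n\le Cn^{-2}$. By Lemma 2, (4.2) and (4.3), multiplication by $e^{xu}\chi$ has norm at most
$$C\Lambda\lambda_n^{1/2}\exp\Big\{|x|\Lambda+\frac{S^2x^2}2+\frac{(\log\lambda_n)^2}{8S^2}\Big\}=n^{4|x|\varepsilon+x^2\varepsilon^2/2+o(1)}.$$
As $\varepsilon$ is arbitrary, $\|\nu_{a,r'}\|_n\le n^{o(1)}\|\nu_{a,r}\|_n+Cn^{-2}$, uniformly in $a\in\mathcal A$ and $|r'|\le K$.

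For complex $z$ we have $|\Phi(z)|\le2e^{(\Im z)^2}$. By (4.1), the map $a\mapsto\nu_{a,r'}^{\rm ft}\in L^2(d\xi/\Omega_n)$ is therefore entire, with norm at most $Ce^{|a|^2}$. Apply Lemma 1 with $I=\mathcal A$ and radius $K+1$, and use Cauchy's inequality for the derivative. ∎

Lemma 3 with $\mathcal A=[0,1]$ and residual 0 gives $e_n\le n^{o(1)}\delta_n$. With $\mathcal A=a(\mathcal T)$ and the actual residual, it gives $\delta_n\le n^{o(1)}e_n$. This proves part (ii). ∎

#### 4.1.3 Proof of part (iii)

We use two hypotheses separated along a least favourable direction, as in Donoho and Liu (1991). The next lemma allows a larger weight than $\Omega_n$, which will be needed for Theorem 3.

**Lemma 4.** *There is a nondegenerate compact interval $\mathcal A$ such that the following holds for large $L$ and $n$. Let $\Omega\ge\Omega_n$ be even and satisfy $\Omega(\xi+\eta)\le\lambda\,n^{|\eta|}\Omega(\xi)$, where $\lambda\ge1$. Let $a\in\mathcal A$, and suppose that*
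$$N=\Big(\int|\nu_{a,r}^{\rm ft}|^2/\Omega\Big)^{1/2}\ge n^{-1}.$$
*Then there are $f_0,f_1\in\mathcal F$ whose values of $t_\alpha$ differ by at least $cN\lambda^{-1/2}(\log n)^{-13}$, while the total variation distance between the two distributions of the data is $o(1)$.*

*Proof. Step 1: The density $f_0$.* Take distinct points $u_1,u_2$ in the support of $P_U$. For $i=1,2$, take a smooth density that is positive at $w-u_i$ and supported in a small neighbourhood of that point. For this density, the zero of the increasing function $a\mapsto\int f_X(w-u)\nu_{a,r}(du)$ is close to $\Phi^{-1}(\alpha)-bu_i$. So the two zeros differ. Let $\mathcal A$ be a compact interval strictly between them.

On $\mathcal A$ the two integrals have opposite signs. This remains true when each density is mixed with a small fixed proportion of the density proportional to $\{1+(x-w)^2\}^{-3}$. Hence, for each $a\in\mathcal A$, some convex combination $f_0$ of the two mixtures has $a(t_\alpha)=a$. All these combinations satisfy $f_0(x)\ge c(1+|x-w|)^{-6}$, and they lie in $\mathcal F(s,L/2)$ when $L$ is large.

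*Step 2: The density $f_1$.* Write $\nu=\nu_{a,r}$ and $\ell=\log n$. Define the real function $d_0$ by $d_0^{\rm ft}=\overline{\nu^{\rm ft}}/(N\Omega)$. Then
$$\int|d_0^{\rm ft}|^2\,\Omega=1,\qquad\sup|d_0|\le C,\qquad\int d_0(-u)\,\nu(du)=\frac N{2\pi}.$$
Take $S=\ell$ and $\Lambda=\ell^2$ in the cutoff, and put $d(x)=(\chi d_0)(x-w)$. By (4.2) and (4.3),
$$\int|d^{\rm ft}|^2\,\Omega\le C\lambda\ell^2,\qquad|d|\le C\ell^{12}f_0,\qquad\int d(w-u)\,\nu(du)=\frac N{2\pi}+O(e^{-c\ell^2}).$$
Let $\varepsilon=\lambda^{-1/2}\ell^{-13}$ and $f_1=(f_0+\varepsilon d)/(1+\varepsilon\int d)$. Then $f_1/f_0\to1$ uniformly and the Sobolev norm of $\varepsilon d$ tends to zero, so $f_1\in\mathcal F$.

At the quantile belonging to $f_0$, the function $H$ belonging to $f_1$ is at least $c\varepsilon N$. Since $H'\le C$, the two quantiles differ by at least $c\varepsilon N$.

*Step 3: Distance between the hypotheses.* For known $\theta$, the data from area $j$ are equivalent to $(Q_j,R_j,X_j+N_j)$. Let $\mu$ be the conditional distribution of $N_j$ given $R_j$, so that $E|\mu^{\rm ft}|^2=m_j$. The chi-squared divergence for area $j$ is at most
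$$2\varepsilon^2\,E\int\frac{(d*\mu)^2(z)}{(f_0*\mu)(z)}\,dz.$$

Where $\mu[-\ell,\ell]\ge1/2$ and $|z-w|\le3\ell^2$, the denominator is at least $c\ell^{-12}$. This region contributes at most $C\ell^{12}\int|d^{\rm ft}|^2m_j$ to the expected integral.

Elsewhere we bound the integrand by $C\ell^{12}\,|d|*\mu$. Since $N_j$ is normal and $|d(x)|\le C\chi(x-w)$, the contribution is $O(e^{-c\ell^2})$.

The sum of the divergences is thus at most $C\varepsilon^2(\lambda\ell^{14}+1)$, which tends to zero. ∎

Apply Lemma 4 with $\Omega=\Omega_n$ and $\lambda=\lambda_n$, as Lemma 2 permits, and with $a$ maximising $\|\nu_{a,r}\|_n$ over $\mathcal A$. By Lemma 3, $N=\delta_nn^{o(1)}\ge n^{-1}$. No estimator can lie at less than half the gap from both quantiles, so the bound for $\tilde t-t_\alpha$ follows. The bound for coverage follows from $|F(\tilde t)-\alpha|\ge c\min(|\tilde t-t_\alpha|,1)$. ∎

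### 4.2 Proof of Theorem 2

Put $\rho_*=\sigma/|\beta_1|$, so that $b^2+\rho^{-2}=\rho_*^{-2}$. Then $\dot\psi_{a,r}$ is a multiple of a normal density with variance $\rho_*^2$, and the multiple is bounded and integrable in $a$. Moreover,
$$\psi_{a,r}=\int\{1(a'\le a)-\alpha\}\,\dot\psi_{a',r}\,da'. \tag{4.4}$$
It follows that, for $\nu=\nu_{a,r}$ or $\dot\nu_{a,r}$,
$$|\nu^{\rm ft}(\xi)|\le C\int|\phi_U(\xi+\eta)|\,e^{-\rho_*^2\eta^2/2}\,d\eta. \tag{4.5}$$
Since $p_j\le C$, Plancherel's identity gives
$$m_j(\xi)\ge c\int|G_j(r,\xi)|^2\,dr=\frac c{2\pi}\int|\phi_{U_j}(\xi+\eta)|^2\,e^{-\rho_j^2\eta^2}\,d\eta. \tag{4.6}$$

*Part (i).* Put $\bar\rho^2=(\sigma^2+\bar\tau)/\beta_1^2$ and $\bar m(\xi)=\int|\phi_U(\xi+\eta)|^2e^{-\bar\rho^2\eta^2}d\eta$. We have $|\phi_U|\le|\phi_U|^{2\kappa}$ and $2\kappa\bar\rho^2<\rho_*^2$. So Hölder's inequality in (4.5) gives $|\nu^{\rm ft}|\le C\bar m^{\kappa}$. By (4.6),
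$$\Omega_n\ge(1+\xi^2)^s+cn\bar m\ge c\,(n\bar m)^{2\kappa}(1+\xi^2)^{s(1-2\kappa)}.$$
Therefore $\|\nu\|_n^2\le Cn^{-2\kappa}\int(1+\xi^2)^{-s(1-2\kappa)}d\xi$. The integral is finite because $2s(1-2\kappa)>1$.

*Part (ii).* We use Wiener's lemma. For a finite signed measure $\mu$, as $M\to\infty$,
$$\frac1{2M}\int_{\xi-M}^{\xi+M}|\mu^{\rm ft}|^2=\iint e^{i\xi(u-u')}\,\frac{\sin M(u-u')}{M(u-u')}\,\mu(du)\,\mu(du')\to\sum_u\mu(\{u\})^2,$$
uniformly in $\xi$, by dominated convergence. Apply this to $\mu_\gamma$, whose transform has modulus $|\xi|^\gamma|\phi_U(\xi)|$. Then (4.6) gives $m_j(\xi)\ge c(1+|\xi|)^{-2\gamma}$.

For the reverse bound, let $\pi_l=P(|U-l|\le C)$ for integer $l$. Integration by parts and the definition of order give
$$|\xi|^\gamma|G_j(r,\xi)|\le C\sum_l\pi_l\,g_{\rho_j}(r-l)\,e^{C|r-l|},\qquad p_j(r)\ge c\sum_l\pi_l\,g_{\rho_j}(r-l)\,e^{-C|r-l|}.$$
The Cauchy–Schwarz inequality in (2.2) now yields $m_j(\xi)\le C|\xi|^{-2\gamma}$.

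Put $\Xi=n^{1/(2s+2\gamma)}$. The $\gamma$th derivatives of $\nu_{a,r}$ and $\dot\nu_{a,r}$ are finite measures. So $|\nu^{\rm ft}|\le C(1+|\xi|)^{-\gamma}$ for both, and
$$\|\nu\|_n^2\le C\int\frac{d\xi}{(1+|\xi|)^{2s+2\gamma}+n}\le\frac{C\,\Xi}n.$$
The atoms of the $\gamma$th derivative of $\nu_{a,r}$ are those of $\psi_{a,r}\mu_\gamma$, and there is one for all but at most one value of $a$. For such $a$, Wiener's lemma gives $\int_\Xi^{2\Xi}|\nu_{a,r}^{\rm ft}|^2\ge c\,\Xi^{1-2\gamma}$. As $\Omega_n\le C\Xi^{2s}$ on $[\Xi,2\Xi]$, we obtain $\|\nu_{a,r}\|_n^2\ge c\,\Xi/n$.

*Part (iii).* Here (4.5) gives $|\nu^{\rm ft}|\le C|\phi_U|$. Since $m_j\ge|\phi_U|^2$,
$$\|\nu\|_n^2\le C\int\min(|\phi_U|^2,n^{-1})=O(n^{-1}\log n).$$

*Part (iv).* Given $R_j$, the error $U_j$ is normal with variance $B$, so $m_j(\xi)=e^{-B\xi^2}$. The measure $\dot\nu_{a,r}$ is a positive multiple of a normal distribution with variance $A$, and (4.4) gives $|\nu_{a,r}^{\rm ft}|\le Ce^{-A\xi^2/2}$. Hence
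$$e_n^2\asymp\int\frac{e^{-A\xi^2}}{(1+\xi^2)^s+ne^{-B\xi^2}}\,d\xi.$$
Splitting the integral at $B\xi^2=\log n$ shows that it equals $n^{-\min(A/B,1)+o(1)}$. It is $O(n^{-1})$ if $A>B$. Now use Theorem 1(ii). ∎

### 4.3 Proof of Theorem 3

By a change of units we may take $\rho=1$. Write $m=m_j$ and $G=G_j$.

The error distribution has two kinds of component. The first kind lies far away, is recognisable from the residual, and makes $m$ comparatively large except in narrow frequency bands. The second kind makes the prediction limit depend on those bands, but appreciably so only when $r$ is near a chosen point $z_k$.

*Step 1: Construction.* Let $k_0$ be large. For $k\ge k_0$ choose $z_k\in\mathcal E$ with $|z_k|\le k/2$, such that every $r\in\mathcal E$ satisfies
$$|r-z_k|\le(4k)^{-1/2}\quad\text{for infinitely many }k. \tag{4.7}$$
This is possible because $\sum k^{-1/2}=\infty$: sweep from left to right through larger and larger bounded parts of $\mathcal E$.

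Put
$$D=D_k=2^k,\qquad h=h_k=e^{-D^3},\qquad\Delta=\pi/D.$$
Let $\mu_k$ be the probability measure with mass proportional to $e^{-x^2/2}$ at the points $D^2+x$, for $x\in\Delta\mathbb Z$. Let $\sigma_k$ be the measure with Laplace transform
$$S_k(z)=\int e^{zu}\sigma_k(du)=e^{zD^{2/3}}\Big\{\frac4{\Delta^2k^2}\cosh\frac{\Delta(z-z_k-k)}2\,\cosh\frac{\Delta(z-z_k+k)}2\Big\}^D.$$
Expanding the product shows that $\sigma_k$ is positive, with finite support within distance $\pi$ of $D^{2/3}$. For fixed real $r$ and large $k$, we have $S_k(r)\le e^{CD\log D}$. Define
$$\omega_k(du)=\varepsilon_k\,e^{u^2/2}\sigma_k(du),\qquad\varepsilon_k^2=h\exp(-D^2/2+D/k^3).$$
Then $\omega_k$ has mass at most $h^{1/2}$. With $c_0$ a normalising constant, take
$$P_U=c_0\sum_{k\ge k_0}\big(D_k^{-9}\,\mu_k*g_{h_k^2}+\omega_k*g_{h_k}\big).$$
Its fourth moment is finite. If $\mathcal E$ is empty, omit the $\omega_k$s.

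Write each $\xi$ as an odd multiple of $D$ plus $\eta$, with $|\eta|\le D$. Put
$$M_k(\xi)=\exp\{-(D-|\eta|)^2/2\}=\exp\{-{\rm dist}(\xi,2D\mathbb Z)^2/2\}.$$

*Step 2: Bounds for $m$.* We claim that
$$m(\xi)\ge cD^{-18}M_k(\xi)\quad(|\xi|\le h^{-3/2}),\qquad\quad m(\xi)\le C\big\{M_k(\xi)+e^{-h^{1/4}|\xi|}\big\}\quad(\xi\in\mathbb R). \tag{4.8}$$

For the lower bound, let $G^{(k)}$ be the version of $G$ with $\mu_k$ in place of $P_U$. Poisson summation gives $|\mu_k^{\rm ft}(\xi)|\ge\frac12e^{-(\xi-2Dj)^2/2}$ for every integer $j$. By the identity in (4.6), $\int|G^{(k)}(z,\xi)|^2dz\ge cM_k(\xi)$. All but $O(e^{-cD^4})$ of this integral comes from $|z-D^2|\le D^2/4$.

On that range of $z$, and for $|\xi|\le h^{-3/2}$, we have $G/c_0=D^{-9}G^{(k)}+O(h^{1/2})$, because:

- smoothing $\mu_k$ changes $G^{(k)}$ by at most $C(1+|\xi|)h^2$;
- the $\omega_l$ with $l\ge k$ have total mass $O(h^{1/2})$;
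- every other component is centred at distance at least $D^2/2$, and together these contribute $O(e^{-cD^4})$.

Since $M_k\ge e^{-D^2/2}$, the errors are negligible, and the lower bound follows from (4.6).

For the upper bound, note that $m=E|E(e^{i\xi U}\,|\,R)|^2$ can only increase if we condition on more variables. Condition on the component from which $U$ is drawn.

- For $\mu_l$ with $l\ge k$, condition also on the normal smoothing variable. The remaining lattice variable has weights proportional to $e^{-(x-x_0)^2}$ for some $x_0$. By Poisson summation, the squared modulus of its characteristic function is at most $CM_l$. This is at most $CM_k$, since $2D_l\mathbb Z\subset2D_k\mathbb Z$.
- The $\omega_l$ with $l\ge k$ have total mass $O(h^{1/2})=O(M_k)$.
- For $l<k$, condition also on the lattice point. The smoothing variable has standard deviation at least $h_{k-1}^2=h^{1/4}$. So $U$ is conditionally normal with variance at least $h^{1/2}/2$, and the contribution is at most $e^{-h^{1/2}\xi^2/2}\le Ce^{-h^{1/4}|\xi|}$.

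This proves (4.8). Using the least $k$ for which $|\xi|\le h_k^{-3/2}$, we also obtain
$$1/m(\xi)\le C(1+|\xi|)\qquad(\xi\in\mathbb R). \tag{4.9}$$

*Step 3: Bounds for $S_k$.* Fix $r$, let $k$ be large, and put $x=r-z_k$ and $\zeta=x+i\eta$, so that $|x|\le k$. An odd multiple of $D$ in $\xi$ turns each $\cosh$ into $\pm i\sinh$. With $w_\pm=\Delta(\zeta\pm k)/2$, this gives
$$|S_k(r+i\xi)|=e^{rD^{2/3}}\,\Big|1-\frac{\zeta^2}{k^2}\Big|^D\,\Big|\frac{\sinh w_+}{w_+}\cdot\frac{\sinh w_-}{w_-}\Big|^D.$$
The ratio $|\sinh z/z|$ is always at most $e^{|\Re z|}$, and it is at least $e^{-|z|}$ when $|z|\le1$. Moreover,
$$1-\frac{|\zeta|^2}{k^2}\le\Big|1-\frac{\zeta^2}{k^2}\Big|\le1-\frac{x^2}{k^2}+\frac{2|\eta|}k+\frac{\eta^2}{k^2}\le\exp\Big(-\frac{x^2}{k^2}+\frac{6|\eta|}k\Big).$$
Therefore
$$|S_k(r+i\xi)|\le\exp\big(-Dx^2/k^2+6D|\eta|/k+CD^{2/3}\big), \tag{4.10}$$
$$|S_k(r+i\xi)|\ge\exp\{-D/(3k^3)-CD^{2/3}\}\qquad\text{if }x^2\le\tfrac1{4k}\text{ and }|\eta|\le\tfrac1D. \tag{4.11}$$

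*Step 4: The components of $\nu$.* Let $\psi$ be $\psi_{a,r}$ or $\dot\psi_{a,r}$, with $a$ in a bounded set. Then
$$\psi\cdot(\omega_k*g_h)=(\psi\omega_k)*g_h+E_k,\qquad E_k(z)=\int\{\psi(z)-\psi(u)\}\,g_h(z-u)\,\omega_k(du).$$
Since $\psi'$ is bounded and $\omega_k$ has mass at most $h^{1/2}$,
$$\|E_k\|_1\le Ch^{3/2},\qquad\|E_k\|_2\le Ch,\qquad\|E_k'\|_2\le C. \tag{4.12}$$

On the support of $\omega_k$ we have $\psi(u)=\{c_\infty+O(e^{-cD^{4/3}})\}e^{-(u-r)^2/2}$. Here $c_\infty=0$ for $\dot\psi_{a,r}$. For $\psi_{a,r}$ it equals $1-\alpha$ or $-\alpha$, according to the sign of $b$. As $S_k(r)\le e^{CD\log D}$, the Fourier transform of $(\psi\omega_k)*g_h$ is
$$\varepsilon_k\,e^{-r^2/2-h^2\xi^2/2}\,\big\{c_\infty S_k(r+i\xi)+O(e^{-cD^{4/3}})\big\}. \tag{4.13}$$

Finally, $\mu_k$ has Gaussian weights centred at $D^2$, while $|\psi(u)|+|\psi'(u)|\le Ce^{-u^2/3}$. So $\psi\cdot(\mu_k*g_{h^2})$ and its derivative have $L^1$ and $L^2$ norms at most
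$$Ch^{-3}e^{-cD^4}=O(h^2). \tag{4.14}$$

*Step 5: Proof of part (i).* Put $\|\nu\|_*^2=\int|\nu^{\rm ft}|^2/m$, so that $\|\nu\|_n\le n^{-1/2}\|\nu\|_*$. By Theorem 1(i), it suffices to show that the $\|\cdot\|_*$ norms of the pieces in Step 4 are summable in $k$, uniformly in bounded $a$.

By (4.9), $\|f\|_*^2\le C\|f\|_2(\|f\|_2+\|f'\|_2)$. Hence every piece has finite norm, and the pieces in (4.12) and (4.14) are summable.

For (4.13), the frequencies $|\xi|>h^{-3/2}$ contribute $O(h)$ to the squared norm, because of the factor $e^{-h^2\xi^2}$. At the other frequencies, (4.8) gives
$$1/m\le CD^{18}\exp(D^2/2-D|\eta|/2).$$
For $k\ge24$, the factor $e^{-D|\eta|/2}$ absorbs the growth in $\eta$ of the square of (4.10). Since $\int e^{-h^2\xi^2}d\xi\le C/h$, these frequencies contribute at most
$$CD^{18}e^{D/k^3}\big\{\exp(-2Dx^2/k^2+CD^{2/3})+e^{-cD^{4/3}}\big\}.$$
If $r\notin\mathcal E$, then $|x|\ge{\rm dist}(r,\mathcal E)>0$. The last display is then at most $e^{-D/k^3}$ for large $k$, and its square root is summable.

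*Step 6: Proof of part (ii).* Let $r\in\mathcal E$, and let $k\to\infty$ through the indices in (4.7). Take $n=\lceil h^{-2s}e^{D^2}\rceil$ and, with $C$ as in (4.8),
$$\Omega(\xi)=(1+\xi^2)^s+Cn\big\{M_k(\xi)+e^{-h^{1/4}|\xi|}\big\}\ge\Omega_n(\xi).$$
This weight is even, and $\log\Omega$ is Lipschitz with constant $D\le\log n$. So it satisfies the condition of Lemma 4 with $\lambda=1$. Fix $a\in\mathcal A$.

Let $I_k$ be the set of $\xi\in[1/(2h),1/h]$ with $|\eta|\le1/D$. Its length is at least $c/(hD^2)$, and $\Omega\le Cne^{-D^2/2}$ on it.

On $I_k$, the transform $\nu_{a,r}^{\rm ft}/c_0$ equals (4.13) up to $O(h^{3/2})$. For the components with index at least $k$, this follows from (4.12), (4.14) and $\sum_{l>k}\omega_l(\mathbb R)=O(h^4)$. The components with smaller index are smoothed on scales at least $h^{1/4}$, so two integrations by parts bound their total contribution by $Ch^{-1/2}\xi^{-2}=O(h^{3/2})$.

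By (4.11), the term $c_\infty S_k$ in (4.13) dominates all these errors. Therefore, for large $k$,
$$nN^2\ge\frac c{hD^2}\,e^{D^2/2}\,\varepsilon_k^2\exp\Big(-\frac{2D}{3k^3}-CD^{2/3}\Big)\ge\exp\Big(\frac D{4k^3}\Big).$$
Since $\log n=O(D^3)$, we have $n^{1/2}N(\log n)^{-13}\to\infty$. Along this sequence of sample sizes, Lemma 4 supplies two asymptotically indistinguishable members of $\mathcal F$ whose quantiles differ by an amount of larger order than $n^{-1/2}$. So no estimator is uniformly root-$n$ consistent. ∎
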